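# A Short Proof of the Convergence Guarantees of BALANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), clients train by exchanging models with their neighbors, some of whom may be malicious. The BALANCE rule of Fang et al. defends a client by discarding every received model that is far from the client's own. Its authors proved convergence bounds under poisoning attacks for strongly convex and for non-convex objectives. We give a shorter proof of both. We bound the loss of the client's *intermediate* model from above using the old model, and from below using the new one. The upper bound involves no attacker and the lower bound involves no expectation, so the interaction between gradient noise and attack never has to be estimated. The argument also gives smaller constants, needs no upper limit on the acceptance threshold, and covers any number of local steps.

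## 1 Introduction

Federated learning lets clients train a model together while their data stay private [10]. Its decentralized form has no server: each client alternates local training with averaging over its neighbors. A malicious neighbor can exploit the averaging step by sending a poisoned model. Fang et al. [5] proposed BALANCE, in which a client averages only the models that lie near its own. Their main results bound the optimality gap of every benign client in the strongly convex setting, and its average squared gradient in the non-convex setting.

The obstacle in the analysis is that one round moves a model for two reasons. The first is a stochastic gradient. The second is a displacement that the attacker may choose after seeing that gradient. The proof in [5] applies smoothness to the sum of the two moves, and most of its length goes into separating them again. It splits the square of the sum with an auxiliary lemma, carries two attack terms through the expectation, and restricts the threshold so that one of these terms absorbs the other.

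**Our work:** We never add the two moves. Let $w$, $y=w-\eta g$ and $w^+$ be a client's model before local training, after local training and after aggregation. The filter keeps $w^+$ within a fixed distance $r$ of $y$. If the objective $F$ is convex and $L$-smooth, and $\|\nabla F(w^+)\|\le\rho$, then

$$F(w^+)-\rho r\;\le\;F(y)\;\le\;F(w)-\eta\langle\nabla F(w),g\rangle+\tfrac{L\eta^2}{2}\|g\|^2 .$$

The right inequality is the usual first line in the analysis of stochastic gradient descent (SGD). The left one says that $F$ lies above its tangent plane at the *new* model, and it accounts for the entire attack. Our contributions are as follows:

- We prove both theorems of [5] by adding this one tangent inequality to the attack-free SGD argument. The proof is self-contained.
- As by-products, the limit $1/(4L)$ on the learning rate becomes $1/L$, the noise terms shrink by a factor of four, and the bounds hold for every threshold.
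- The same two inequalities handle several local steps per round. The algorithm of [5] allows these, but its proof treats a single step.

## 2 Preliminaries and Related Work

**Notations:** The norm $\|\cdot\|$ is Euclidean. We write $\mathbb E_t$ for expectation conditioned on the history before round $t$.

### 2.1 Decentralized Federated Learning (DFL)

The clients are the vertices of a graph, and $\mathcal N_i$ is the set of neighbors of client $i$. They seek to minimize a differentiable population risk $F$ on a convex parameter space $\Theta\subseteq\mathbb R^d$, which contains all models that benign clients compute. Client $i$ starts from a fixed model $w_i^0$ and holds $w_i^t$ at the start of round $t$.

### 2.2 Analyses of Byzantine-robust DFL

The closest earlier work is the proof in [5, Appendices A–C]. We keep its bound on the aggregation displacement, its use of the Polyak–Łojasiewicz (PL) inequality, and its final summations. We replace the one-round estimate, which is the bulk of that proof. Table 1 compares the two arguments.

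He et al. [8] analyze a rule that clips neighbors' models instead of discarding them. Rangwala et al. [12] analyze a compressed version of BALANCE. They use the same displacement bound, but prove different guarantees, with topology and heterogeneity terms and an honest majority in each neighborhood. We know of no earlier simplification of the proof in [5].

**Table 1: What each proof requires.**

| Proof | Square mixing noise and attack | Sum-of-squares lemma | Upper limit on threshold | Limit on $L\eta$ | Local steps |
|---|---|---|---|---|---|
| Fang et al. [5] | yes | used twice | yes | $1/4$ | one |
| This paper | no | not used | no | $1$ | any number |

### 2.3 Perturbed Gradient Methods

The attack-free half of our proof is standard. See Ghadimi and Lan [7] and Bottou et al. [3] for the SGD estimate, and Polyak [11] and Karimi et al. [9] for the PL argument. Viewing an iteration as a basic step followed by a perturbation is the viewpoint of perturbation resilience [4]. Applying convexity at the new iterate is familiar from proximal methods [2]. Our contribution is to arrange these known tools so that the mixed terms of [5] do not arise.

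Another route treats the attack as gradient bias, using the analysis of Ajalloeian and Stich [1]. Gaucher et al. [6] do this for server-based learning. It gives error terms quadratic in the bias, which can be smaller than ours, but here it takes more steps. Because the displacement depends on the current mini-batch, one must control its correlation with the noise, and then convert the quadratic error term into the linear one of [5]. Our proof needs neither step.

## 3 Problem Statement

**Threat Model:** Any number of clients may be malicious. They may send arbitrary vectors, and different vectors to different neighbors.

**Attacker's Knowledge:** The attacker knows the data, the graph, the parameters and the history. It may choose its messages after seeing the current round's mini-batches and intermediate models.

**Goal:** We want bounds for each benign client that hold against every such attacker.

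## 4 The BALANCE Algorithm

We recall the rule of [5]. Its parameters are a learning rate $\eta>0$, a weight $\alpha\in[0,1]$, a threshold $\gamma>0$ and a decay schedule $\kappa\lambda(t)\ge0$. In round $t$, a benign client $i$ performs two steps.

**Step I (Local training):** It computes a stochastic gradient $g_i^t$ and sends its neighbors the intermediate model

$$w_i^{t+1/2}=w_i^t-\eta g_i^t. \tag{1}$$

**Step II (Aggregation):** It forms the set $\mathcal S_i^t$ of neighbors $j\in\mathcal N_i$ whose messages satisfy

$$\|w_j^{t+1/2}-w_i^{t+1/2}\|\le\gamma e^{-\kappa\lambda(t)}\|w_i^{t+1/2}\|, \tag{2}$$

and sets

$$w_i^{t+1}=\alpha w_i^{t+1/2}+\frac{1-\alpha}{|\mathcal S_i^t|}\sum_{j\in\mathcal S_i^t}w_j^{t+1/2}. \tag{3}$$

If $\mathcal S_i^t$ is empty, a case that [5] leaves undefined, the client keeps $w_i^{t+1/2}$.

## 5 Theoretical Performance Analysis

We use the first four assumptions of [5]. The fifth, connectivity of the benign subgraph, plays no role in either proof.

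**Assumption 1.** $F$ is $\mu$-strongly convex: for all $u,v\in\Theta$,
$$F(v)\ge F(u)+\langle\nabla F(u),v-u\rangle+\tfrac\mu2\|v-u\|^2 .$$

**Assumption 2.** $F$ is $L$-smooth: $\|\nabla F(u)-\nabla F(v)\|\le L\|u-v\|$ for all $u,v\in\Theta$.

**Assumption 3.** For every benign $i$ and every round $t$,
$$\mathbb E_t[g_i^t]=\nabla F(w_i^t),\qquad \mathbb E_t\big[\|g_i^t-\nabla F(w_i^t)\|^2\big]\le\delta^2 .$$

**Assumption 4.** The models of every benign client $i$, intermediate ones included, have norm at most $\psi$. Also, $\|\nabla F(w_i^t)\|\le\rho$ for all integers $0\le t\le T$.

Throughout, let
$$r=(1-\alpha)\gamma\psi .$$

**Theorem 1 (The Strongly Convex Setting).** *Let Assumptions 1–4 hold, let $w^*$ minimize $F$, and let $\eta\le\min\{1/L,1/\mu\}$. For every $\gamma>0$ and every benign client $i$,*

$$\mathbb E[F(w_i^T)-F(w^*)]\le(1-\mu\eta)^T[F(w_i^0)-F(w^*)]+\frac{L\eta\delta^2}{2\mu}+\frac{\rho r}{\mu\eta}.$$

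*Proof.* See Appendix A. ∎

Theorem 1 of [5] has the same first term, followed by the larger terms $2L\eta\delta^2/\mu$ and $2\rho r/(\mu\eta)$. It also requires $\eta\le1/(4L)$ and $\gamma\le\rho/(L\psi(1-\alpha))$. It therefore follows from the theorem above.

**Theorem 2 (The Non-convex Setting).** *Let Assumptions 2–4 hold, and let $\eta\le1/L$ and $T\ge1$. Let $i$ be benign, and let $F^*$ be any number with $F^*\le\mathbb E[F(w_i^T)]$, such as the minimum of $F$. For every $\gamma>0$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla F(w_i^t)\|^2\big]\le\frac{2[F(w_i^0)-F^*]}{\eta T}+L\eta\delta^2+\frac{2\rho r+Lr^2}{\eta}.$$

*Proof.* See Appendix B. ∎

Theorem 2 of [5] has $F^*=F(w^*)$, and its last two terms are $4L\eta\delta^2$ and $4\rho r/\eta$. Its condition on $\gamma$ says exactly that $Lr\le\rho$. Under that condition our last term is at most $3\rho r/\eta$, so that theorem follows too.

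**Remark.** We have made explicit three conventions that the proof in [5] already uses:

- The variance bound is a conditional second-moment bound.
- The bound $\psi$ covers intermediate models.
- The reference point in the non-convex theorem satisfies $F(w^*)\le\mathbb E[F(w_i^T)]$. The text of [5] calls $w^*$ only a stationary point, but its telescoping step uses this inequality.

Section 6 shows that the statements of [5] are false without the last two.

## 6 Discussion and Limitations

**Several local steps:** Suppose Step I consists of $K\ge1$ SGD steps, each satisfying Assumption 3 given its past. Then the SGD estimate (6) of Appendix A applies $K$ times per round, and the aggregation estimate, (5) or (7), applies once.

In the strongly convex case, put $q=1-\mu\eta$, $b=L\eta\delta^2/(2\mu)$ and $\Delta_t=\mathbb E[F(w_i^t)-F(w^*)]$. By (6) and the PL inequality, a local step takes an expected gap $\Delta$ to at most $b+q(\Delta-b)$. Hence $\Delta_{t+1}-b\le q^K(\Delta_t-b)+\rho r$, and

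$$\Delta_T\le q^{KT}\Delta_0+b+\frac{\rho r}{1-q^K}.$$

Since $q^K\le q$, Theorem 1 holds unchanged. In the non-convex case, the summation of Appendix B bounds the average over all $KT$ points at which gradients are drawn. The first and third terms of Theorem 2 are then divided by $K$.

**Intermediate models must be bounded:** Take $F(w)=\frac12(w-1)^2$ with exact gradients, and set $T=1$, $\eta=\frac14$, $\alpha=\frac12$, $\gamma=6$ and $\kappa\lambda(0)=1$. A benign client starts at $0$, so its intermediate model is $\frac14$. Its only neighbor is malicious and sends $-\frac14$. This passes (2) because $6/e>2$, and it returns the client to $0$.

If $\psi$ had to bound only $w^0$ and $w^1$, we could take $\rho=1$ and $\psi=10^{-3}$. Theorem 1 of [5] would then assert $\frac12\le\frac38+24\psi$, which is false.

**The stationary point cannot be arbitrary:** Take $F(w)=\cos w$ with exact gradients, and let all clients be benign and start at $\pi$. No model ever moves. With the stationary point $w^*=0$, and with $L=\rho=1$ and $\psi=\pi$, Theorem 2 of [5] would assert $0\le4(r-1/T)/\eta$. This fails for small $\gamma$.

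**What the bounds do not show:** The proof uses only the fact that aggregation moves a model by at most $r$. It therefore applies to any rule with that property, on any graph, fixed or time-varying. For the same reason, these bounds, like those of [5], limit the harm done by neighbors but show no gain from benign ones. They give convergence only to a neighborhood, and for fixed $r$ the attack term grows as $\eta$ decreases.

## 7 Conclusion and Future Work

Both guarantees of BALANCE follow from comparing the old and the new model with the intermediate one. This reduces the analysis to ordinary SGD and one tangent inequality. A natural next question is whether an equally short argument can also show a gain from benign neighbors.

## A Proof of Theorem 1

Fix a benign client, drop its index, and write $y^t=w^{t+1/2}$. By (2) and Assumption 4, every accepted model lies in the ball of radius $\gamma\psi$ around $y^t$. So does their mean, and (3) gives

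$$\|w^{t+1}-y^t\|\le r. \tag{4}$$

*Lower bound on $F(y^t)$.* Convexity at $w^{t+1}$, together with (4) and $\|\nabla F(w^{t+1})\|\le\rho$, gives on every sample path

$$F(y^t)\ge F(w^{t+1})+\langle\nabla F(w^{t+1}),y^t-w^{t+1}\rangle\ge F(w^{t+1})-\rho r. \tag{5}$$

*Upper bound on $F(y^t)$.* Assumption 3 gives $\mathbb E_t\|g^t\|^2\le\|\nabla F(w^t)\|^2+\delta^2$. Apply the smoothness inequality (8) to the step (1), and use $L\eta\le1$:

$$\begin{aligned}
\mathbb E_t F(y^t)&\le F(w^t)-\eta\|\nabla F(w^t)\|^2+\tfrac{L\eta^2}{2}\,\mathbb E_t\|g^t\|^2\\
&\le F(w^t)-\tfrac\eta2\|\nabla F(w^t)\|^2+\tfrac{L\eta^2\delta^2}{2}.
\end{aligned} \tag{6}$$

Put $\Delta_t=\mathbb E[F(w^t)-F(w^*)]$. Chaining (5), (6) and the PL inequality (9) yields

$$\Delta_{t+1}\le(1-\mu\eta)\Delta_t+\tfrac{L\eta^2\delta^2}{2}+\rho r .$$

Iterating, with $0\le1-\mu\eta<1$ and $\sum_{k\ge0}(1-\mu\eta)^k=1/(\mu\eta)$, proves the theorem. ∎

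## B Proof of Theorem 2

Inequalities (4) and (6) did not use convexity. In (5), replace convexity by the lower side of (8), which gives

$$F(y^t)\ge F(w^{t+1})-\rho r-\tfrac L2r^2. \tag{7}$$

Chaining (7) and (6) yields

$$\tfrac\eta2\,\mathbb E\|\nabla F(w^t)\|^2\le\mathbb E[F(w^t)-F(w^{t+1})]+\tfrac{L\eta^2\delta^2}{2}+\rho r+\tfrac L2r^2 .$$

Sum over $0\le t<T$, use $\mathbb E F(w^T)\ge F^*$, and multiply by $2/(\eta T)$. ∎

## C Standard Inequalities

For completeness, we prove the two textbook facts used above. The proof in [5] also relies on smoothness and PL inequalities, and quotes them.

*Smoothness.* Under Assumption 2, for $u,v\in\Theta$,

$$\big|F(v)-F(u)-\langle\nabla F(u),v-u\rangle\big|\le\tfrac L2\|v-u\|^2. \tag{8}$$

The expression inside the absolute value equals $\int_0^1\langle\nabla F(u+s(v-u))-\nabla F(u),\,v-u\rangle\,ds$, and the integrand has absolute value at most $Ls\|v-u\|^2$.

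*PL inequality.* Under Assumption 1, for $u\in\Theta$ and $s=\|u-w^*\|$,

$$F(u)-F(w^*)\le\|\nabla F(u)\|\,s-\tfrac\mu2s^2\le\frac{\|\nabla F(u)\|^2}{2\mu}. \tag{9}$$

The first step is Assumption 1 with $v=w^*$, and the second maximizes over $s$.
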